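\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}

\title{A lower bound for mass localization with packing sizes,\\ and when it is sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $[0,1]^d$. The size of a closed set $B$ is $\int_0^1\M(B,t)t^{s-1}dt$, where $\M$ is the Euclidean packing number and $s>d$. Le Gouic proved a consistency theorem for the least size of a set of mass $1-\alpha$, and left the rate open. For $d\geq2$, we show that estimating this size uniformly in $\mu$, with small tolerances $\delta$ on the mass and $\eta$ on the size, requires a number of observations of order at least $\delta^{-2}\eta^{-d(1-1/s)}$. The empirical estimator attains this power of $\eta$. If moreover $s>d+1$, it attains the whole bound, and the minimax rate for a L\'evy-type error is $n^{-s/((d+2)s-d)}$, with no logarithmic factor. For $d=1$, no tolerance on the size is needed. The lower bound rests on a packing of boundedly many balls that checks a large system of parity equations.
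\end{abstract}

\tableofcontents

\section{Introduction}

To localize the mass of a probability measure $\mu$, in the sense of Le Gouic \cite{LG}, is to minimize a size function $\tau$ among closed sets of mass at least $1-\alpha$. The size functions proposed in \cite{LG} are built from packing numbers. Unlike volume, they do not vanish on finite sets, so the problem remains meaningful for the empirical measure even when all closed sets compete. Write $\tau^\alpha$ and $\tau_n^\alpha$ for the true and empirical minimal sizes. The main theorem of \cite{LG} gives, almost surely,
\begin{equation}\label{eq:LG}
\tau^\alpha\leq\liminf_n\tau_n^\alpha\leq\limsup_n\tau_n^\alpha\leq\lim_{\delta\to0^+}\tau^{\alpha-\delta}.
\end{equation}
The absence of a rate is one of the two drawbacks named in the conclusion of that article. Three lines of work bear on the question.

The first concerns generalized quantiles and minimum volume sets. The articles \cite{EM} and \cite{Pol} obtain limit theorems and rates under empirical process conditions on the class of sets. The article \cite{SN} gives finite sample guarantees, with one tolerance on the mass and one on the volume, in terms of the complexity of the class. These conditions fail for the class of all closed sets.

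The second compares the measures themselves. On $[0,1]^d$, the expected Prokhorov distance between $\mu$ and its empirical measure is $O(n^{-1/(d+2)})$ by \cite{Dud}. If $\tau$ is Lipschitz for the Hausdorff metric, this gives at once the rate $n^{-1/(d+2)}$ in \eqref{eq:LG}, for the error defined below.

The third comes from property testing. The article \cite{ADPR} studies the testing of clusterability with outliers. For a single cluster whose diameter is tested to relative precision $\eta$, it proves a lower bound of order $\eta^{-(d-1)/4}$. The article \cite{BFH} derives lower bounds for unions of balls from the difficulty of estimating a support size, which is the discrete form of our problem. In that discrete problem the empirical measure is not optimal: a logarithmic factor can be saved in the number of observations \cite{VV,FH}.

The purpose of this article is to find how far \eqref{eq:LG} can be improved, uniformly in $\mu$, for packing integrals on the cube. When $d\geq2$ and the exponent $s$ of the integral exceeds $d+1$, the answer is exact up to constants. The rate is faster than the Prokhorov rate by a power of $n$, and no estimator gains a logarithm over $\tau_n^\alpha$.

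\subsection{Definitions}

We work in $E=[0,1]^d$ with the Euclidean distance, and fix $s>d$ and $0<\alpha<1$. The letters $c,C$ denote positive constants that depend only on $d,s,\alpha$ and may change from line to line. We write $[q]=\{0,\dots,q-1\}$, and $B^h$ for the closed $h$-neighborhood of $B$ in $E$.

\subsubsection{Size function}

The packing number $\M(B,t)$ is the largest number of points of $B$ whose mutual distances all exceed $t$.

\begin{defn}[Packing size]
For a closed set $B\subset E$ and a probability measure $\mu$ on $E$, set
\[
\tau(B)=\int_0^1\M(B,t)\,t^{s-1}dt,\qquad
\tau^\alpha=\tau^\alpha(\mu)=\inf\{\tau(B);\ B\text{ closed},\ \mu(B)\geq1-\alpha\}.
\]
A set that attains the infimum is a \textbf{smallest set}. We write $\tau_n^\alpha=\tau^\alpha(\mu_n)$, where $\mu_n$ is the empirical measure of $n$ independent observations of law $\mu$.
\end{defn}

The condition $s>d$ says that $\tau(E)<\infty$. The examples in \cite{LG} use $d=1$ and $s=2$. Smallest sets exist by the existence theorem of \cite{LG}. The same formula defines $\tau^a$ for every real $a$; it gives $0$ for $a\geq1$ and $+\infty$ for $a<0$.

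\subsubsection{Accuracy}

The map $\alpha\mapsto\tau^\alpha$ may jump, so a uniform version of \eqref{eq:LG} has to allow a change of level.

\begin{defn}[Accuracy]
A number $\hat\tau$ is \textbf{$(\delta,\eta)$-accurate} for $\mu$ if
\[
\tau^{\alpha+\delta}(\mu)-\eta\leq\hat\tau\leq\tau^{\alpha-\delta}(\mu)+\eta.
\]
Its \textbf{error} $\err(\hat\tau,\mu)$ is the infimum of the $u>0$ for which it is $(u,u)$-accurate. We denote by $n^*(\delta,\eta)$ the least $n$ such that some estimator based on $n$ observations, possibly randomized, is $(\delta,\eta)$-accurate with probability at least $2/3$ for every $\mu$.
\end{defn}

This error is the L\'evy distance between monotone functions, read at the single level $\alpha$. It is at most $|\hat\tau-\tau^\alpha|$, and \eqref{eq:LG} implies that $\err(\tau_n^\alpha,\mu)\to0$ almost surely.

\subsection{Overview of the main result}

Put
\[
\kappa=d\,(1-1/s).
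\]
For $d\geq2$, $s>d+1$ and all small $\delta,\eta$, we prove that
\[
n^*(\delta,\eta)\asymp\delta^{-2}\eta^{-\kappa},
\]
and that $\tau_n^\alpha$ achieves this order. The lower bound holds for all $s>d\geq2$, and in that whole range it is sharp for fixed small $\delta$.

The exponent can be read as follows. The inner structure of a cluster of diameter $\eta^{1/s}$ contributes only $O(\eta)$ to the size. Yet a large ball centered in the cluster, and wedged between other large balls, feels displacements of order $\eta$. The cluster thus offers $(\eta^{1/s}/\eta)^d=\eta^{-\kappa}$ distinguishable positions. The lower bound makes the masses of that many positions matter. The upper bound shows that a larger cluster cannot be used in this way, because cutting a hole in it is a cheaper way to reduce the size.

\section{First properties}

\subsection{Puncturing and thickening}

Set $\Delta_j(B)=\sup\{t\in(0,1];\ \M(B,t)\geq j\}$, with $\sup\emptyset=0$. Thus $\Delta_1(B)=1$ if $B\neq\emptyset$. For $j\geq2$, $\Delta_j(B)$ is the best separation of $j$ points of $B$, truncated at $1$. Fubini's theorem and the triangle inequality give
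\begin{equation}\label{eq:Delta}
\tau(B)=\frac1s\sum_{j\geq1}\Delta_j(B)^s,\qquad \Delta_j(B^h)\leq\Delta_j(B)+2h.
\end{equation}
Since $\M(B,r)$ closed balls of radius $r$ cover $B$, a comparison of volumes gives
\begin{equation}\label{eq:vol}
\M(B,t)\leq(3r/t)^d\,\M(B,r),\qquad 0<t\leq r.
\end{equation}

The next two lemmas allow us to trade mass for size and size for mass. Put $c_0=2^{-s}/s$.

\begin{lem}[Puncturing]\label{lem:punct}
Let $B$ be closed, let $0<r\leq\Delta_K(B)$, and let $\nu$ be a probability measure. By removing one open ball from $B$, one can obtain a set $B'$ such that
\[
\nu(B')\geq\nu(B)-1/K,\qquad\tau(B')\leq\tau(B)-c_0r^s.
\]
\end{lem}

\begin{lem}[Thickening]\label{lem:thick}
\textup{(i)} As $h\to0$, $\tau(B^h)-\tau(B)\to0$ uniformly over closed sets $B$. If $s>d+1$, there is a constant $L\geq1$ such that $\tau(B^h)\leq\tau(B)+Lh$.

\textup{(ii)} For each $K\geq2$ there is an integer $K'$, with $K\leq K'\leq CK^{s/(s-d)}$, such that whenever $0<r\leq1$ and $\Delta_K(B)\leq r$,
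\[
\M(B^r,t)\leq CK\bigl(1+(r/t)^d\bigr)\ \text{ for all }t>0,\qquad
\frac1s\sum_{j>K'}\Delta_j(B^r)^s\leq\frac{c_0r^s}{2}.
\]
\end{lem}

\subsection{Regularity of smallest sets}

A smallest set cannot both be complicated and leave much mass just outside itself. This property replaces the usual complexity assumption on the class of sets.

\begin{prop}[Thin boundary]\label{prop:thin}
Suppose $s>d+1$, and let $B$ be a smallest set for an arbitrary probability measure $\nu$ on $E$. Then
\[
\nu(B^h\setminus B)\,\M(B,h)\leq Ch^{-\kappa},\qquad 0<h\leq\sqrt d.
\]
\end{prop}

\section{Rates of convergence}

\subsection{Lower bound}

\begin{thm}[Lower bound]\label{thm:lower}
Let $d\geq2$ and $s>d$. There is $c>0$ such that, for all $0<\delta,\eta\leq c$,
\[
n^*(\delta,\eta)\geq c\,\delta^{-2}\eta^{-\kappa}.
\]
The bound remains true if accuracy is required only for measures with a positive $C^\infty$ density (no uniform bound being imposed on the density).
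\end{thm}

Measures with a positive density have connected support. They therefore satisfy the conditions under which \cite{LG} proves $\tau_n^\alpha\to\tau^\alpha$.

\subsection{The empirical minimal size}

\begin{thm}[Upper bound]\label{thm:upper}
Let $d\geq1$ and $s>d$. Put $a=2$ if $s>d+1$, and $a=3+ds/(s-d)$ otherwise. Let $0<\delta<\min(\alpha,1-\alpha)$, $0<\eta\leq1$ and $x\geq1$. If
\[
n\geq Cx\,\delta^{-a}\eta^{-\kappa},
\]
then for every $\mu$, $\tau_n^\alpha$ is $(\delta,\eta)$-accurate with probability at least $1-2e^{-x}$.
\end{thm}

\begin{cor}[Minimax rate]\label{cor:rate}
If $d\geq2$ and $s>d+1$, then
\[
\inf_{\hat\tau}\sup_\mu\mathbb{E}\err(\hat\tau,\mu)\asymp\sup_\mu\mathbb{E}\err(\tau_n^\alpha,\mu)\asymp n^{-\frac{s}{(d+2)s-d}},
\]
where the infimum runs over all estimators based on $n$ observations.
\end{cor}

\begin{rem}[Estimating a set]\label{rem:sets}
One may ask instead for a closed set $\hat B$, computed from the sample, such that with probability at least $2/3$
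\[
\mu(\hat B)\geq1-\alpha-\delta,\qquad\tau(\hat B)\leq\tau^{\alpha-\delta}+\eta.
\]
Then $\tau(\hat B)$ is $(\delta,\eta)$-accurate, so Theorem \ref{thm:lower} applies. Conversely, with the sample size of Theorem \ref{thm:upper}, such a set is obtained by thickening an empirical smallest set and removing at most one ball.
\end{rem}

\subsection{The line}

The assumption $d\geq2$ in Theorem \ref{thm:lower} cannot be removed.

\begin{thm}[Dimension one]\label{thm:line}
Let $d=1$, $s>1$, $0<\delta<\min(\alpha,1-\alpha)$ and $x\geq1$. If $n\geq Cx\,\delta^{-2-4s/(s-1)}$, then for every $\mu$, with probability at least $1-2e^{-x}$,
\[
\tau^{\alpha+\delta}\leq\tau_n^\alpha\leq\tau^{\alpha-\delta}.
\]
\end{thm}

\section{Examples}

This section describes the sets and measures behind Theorem \ref{thm:lower}.

\subsection{Packings that check a formula}

Fix an integer $R$ and a Boolean combination $\Phi(p,\bl,\mathbf y)$ of polynomial inequalities with integer coefficients. Here $\bl=(l_1,\dots,l_R)$, and $\mathbf y$ is a tuple of fixed length. For integers $m\geq1$ and $0\leq p\leq m^d$, consider the relation
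\begin{equation}\label{eq:H}
\cH=\{\bl\in[m^d]^R;\ \Phi(p,\bl,\mathbf y)\text{ holds for some integer tuple }\mathbf y\text{ with }\|\mathbf y\|_\infty\leq m^d\}.
\end{equation}

\begin{prop}[Realization of a relation]\label{prop:link}
Let $d\geq2$. There are a finite set $Z\subset\mathbb{Z}^d$, distinct points $z_1,\dots,z_R\in Z$, and positive constants $c_1,C_1$ with $c_1C_1\leq1/10$, all depending only on $d,R,\Phi$, with the following property.

Let $1/\eps$ and $m$ be positive integers with $\eps^{-1/2}\leq m\leq c_1/\eps$, and let $\cH$ be given by \eqref{eq:H}. Then there are finite sets $S_z\subset\mathbb{R}^d$, $z\in Z$, where $S_z$ lies within distance $C_1m\eps$ of $z$ and the points of each $S_{z_r}$ are labelled bijectively by $[m^d]$, such that:

\textup{(i)} for every $\bl\in\cH$ there is a set $X_\bl$, made of one point of each $S_z$, whose mutual distances are at least $1$ and whose labels are $\bl$;

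\textup{(ii)} any $|Z|$ points of $\bigcup_zS_z$ whose mutual distances exceed $1-c_1\eps$ consist of one point of each $S_z$, and their labels form an element of $\cH$.
\end{prop}

The encoding of binary constraints by slightly displaced balls is due to Marx \cite{Marx}; see also the grid tiling problem with inequalities in \cite{MS}. That device neglects the curvature of the balls. At precision $\eps$, it therefore handles only about $\eps^{-1/2}$ positions per axis, whereas we need $\eps^{-(1-1/s)}$. We use it to \emph{compute} the curvature corrections, and add a mechanism that turns two computed digits into one accurate displacement.

\subsection{Measures that hide a cut}

We use a bipartite form of the graphs of Margulis \cite{Mar}. Let $p$ be an odd prime, and let $\gamma_0,\dots,\gamma_3$ be the matrices
\[
\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}.
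\]
The graph $\cG_p=(V,\cE)$ has vertex set $V=GL_2(\mathbb{F}_p)\times\{\text{left},\text{right}\}$. For each $g$ and each $i\in[4]$, an edge $(g,i)$ joins $(g,\text{left})$ to $(\gamma_ig,\text{right})$. The graph is $4$-regular, and $|\cE|=2|V|\asymp p^4$.

A \textbf{cut} of a graph is a labelling of its edges of the form $\theta_{vv'}=y_v+y_{v'}$, where $y$ assigns an element of $\mathbb{F}_2$ to each vertex.

\begin{prop}[Least favourable measures]\label{prop:hard}
Let $d\geq2$ and $s>d$. There is a constant $w_0>0$ such that, for all small enough $\delta,\eta>0$, one can find:
\begin{itemize}
\item a prime $p$ and a subgraph $(V',\cE')$ of $\cG_p$, with $N:=|\cE'|\asymp p^4\asymp\eta^{-\kappa}$ and $|V'|\leq0.55N$;
\item a number $\tau_*$, and distinct points $\pt{e,b}\in E$ for $e\in\cE'$, $b\in\mathbb{F}_2$;
\item finitely supported probability measures $\mu_\theta$, $\theta\in\mathbb{F}_2^{\cE'}$, which agree outside these points, and give mass $(w_0+30\delta)/N$ to $\pt{e,\theta_e}$ and $(w_0-30\delta)/N$ to $\pt{e,\theta_e+1}$;
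\end{itemize}
with the following properties.

\textup{(i)} If $\theta$ is a cut, then $\tau^{\alpha-\delta}(\mu_\theta)\leq\tau_*$.

\textup{(ii)} If $\theta$ differs from every cut on at least $N/20$ edges, then $\tau^{\alpha+\delta}(\mu_\theta)\geq\tau_*+3\eta$.
\end{prop}

The comparison of planted and random parity equations is a known source of linear lower bounds in property testing \cite{BOT}. Here it is the reason why no logarithm is lost. We compare the two cases through the classical expansion over even subgraphs, which \cite{BW} also uses for a planted cut.

\section{Proofs}

\subsection{First properties and upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:punct}]
By compactness, $B$ contains $K$ points at mutual distances at least $r$. The open balls of radius $r/2$ around them are disjoint, so one of them has mass at most $1/K$. Remove it. For $t<r/2$, its center can be added to any $t$-separated subset of $B'$. Hence $\tau(B)-\tau(B')\geq\int_0^{r/2}t^{s-1}dt=c_0r^s$.
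\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thick}]
(i) We have $\Delta_j(E)\leq Cj^{-1/d}$. By \eqref{eq:Delta},
\[
\tau(B^h)-\tau(B)\leq\sum_j\min\bigl(2h,\Delta_j(E)\bigr)\Delta_j(E)^{s-1}.
\]
This tends to $0$ by dominated convergence. It is $O(h)$ if $s-1>d$.

(ii) If $r<1$ then $\M(B,r)<K$, and if $r=1$ then $\M(B,r)\leq C$. Since $\M(B^r,3r)\leq\M(B,r)$, the first bound follows from \eqref{eq:vol}. It implies that $\Delta_j(B^r)\leq Cr(K/j)^{1/d}$ for $j\geq CK$. For $K'\geq CK$, the sum over $j>K'$ is thus at most $Cr^sK^{s/d}(K')^{1-s/d}$. It remains to take for $K'$ a large multiple of $K^{s/(s-d)}$, rounded up.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
Define $r$ by $c_0r^s=2Lh$. The claim is trivial when $h$ is bounded away from $0$, so we may assume $h\leq r\leq1$. Let $K=\M(B,r)$, and apply Lemma \ref{lem:punct} to $B^h$. The resulting set $B'$ has size at most $\tau(B)+Lh-2Lh<\tau(B)$. Since $B$ is a smallest set,
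\[
\nu(B^h)-1/K\leq\nu(B')<1-\alpha\leq\nu(B).
\]
Thus $\nu(B^h\setminus B)\leq1/K$. On the other hand, $\M(B,h)\leq(3r/h)^dK\leq Ch^{-\kappa}K$.
\end{proof}

For $j\geq0$, partition $E$ into dyadic cubes of side $2^{-j}$ and diameter $h_j=\sqrt d\,2^{-j}$, the partitions being nested. Given a nonempty closed set $B$, let $N_j$ be the number of these cubes that meet $B$, and let $B_j$ be their union. Put $\ell_j=N_0+\dots+N_j$. Then $B\subset B_j\subset B^{h_j}$ and $N_j\leq C\M(B,h_j)$. The next lemma is the usual coding argument for dyadic trees; compare \cite{SN}.

\begin{lem}\label{lem:dev}
Let $x\geq1$. With probability at least $1-e^{-x}$, for every nonempty closed $B$ and every $J\geq1$,
\begin{equation}\label{eq:dev}
\mu_n(B)-\mu(B_J)\leq C\sum_{j<J}\left(\sqrt{\frac{x\,\ell_j\,\mu_n(B_j\setminus B)}{n}}+\frac{x\,\ell_j}{n}\right).
\end{equation}
\end{lem}

\begin{proof}
For a fixed set $F$, Chernoff's bound gives $\mu(F)\leq\mu_n(F)+\sqrt{2y\mu(F)/n}$ with probability at least $1-e^{-y}$. This inequality implies
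\[
\mu(F)-\mu_n(F)\leq\sqrt{2y\mu_n(F)/n}+2y/n.
\]
Go through the cubes of generations $0,\dots,j$ that meet $B$, and record for each which of its children meet $B$. This word of $2^d\ell_j$ bits determines $j$ and $F_j=B_j\setminus B_{j+1}$. Apply the inequality with $y=(2^d+2)x\ell$ to every set coded by a word of $2^d\ell$ bits. The total probability of failure is at most $\sum_{\ell\geq1}e^{-2x\ell}\leq e^{-x}$.

Finally, $F_0,\dots,F_{J-1}$ partition $E\setminus B_J$. So the left side of \eqref{eq:dev} is at most $\sum_{j<J}(\mu-\mu_n)(F_j)$, and $F_j\subset B_j\setminus B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Remark \ref{rem:sets}]
Apply Hoeffding's inequality to a smallest set of $\mu$ at level $\alpha-\delta$. It gives
\begin{equation}\label{eq:easy}
\mathbb{P}(\tau_n^\alpha>\tau^{\alpha-\delta})\leq e^{-2n\delta^2}\leq e^{-x}.
\end{equation}
We now show that $\tau^{\alpha+\delta}\leq\tau_n^\alpha+\eta$ on the event of Lemma \ref{lem:dev}. Let $B$ be a smallest set of $\mu_n$, and put
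\[
K=\lceil2/\delta\rceil,\qquad r=\max\bigl(\Delta_K(B),\eta^{1/s}\bigr).
\]
Put $L'=L$ if $s>d+1$, and $L'=2K'$ otherwise. Let $J$ be the least integer such that $L'h_J\leq c_0r^s/2$. Then $h_J\leq r$ and
\begin{equation}\label{eq:cost}
\tau(B^{h_J})\leq\tau(B)+c_0r^s.
\end{equation}
For $s>d+1$ this is Lemma \ref{lem:thick}(i). Otherwise, each of the first $K'$ terms $\Delta_j^s/s$ grows by at most $2h_J$, and Lemma \ref{lem:thick}(ii) bounds the remaining terms.

Set $\Theta=(r2^J)^d$. Since $2^J\asymp L'r^{-s}$ and $r^s\geq\eta$,
\[
c\,2^{J\kappa}\leq\Theta\leq C(L')^d\eta^{-\kappa}.
\]
Lemma \ref{lem:thick}(ii) gives $\ell_j\leq CK(j+1+(r2^j)^d)$. Consequently $\sum_{j<J}\sqrt{\ell_j}\leq C\sqrt{K\Theta}$ and $\sum_{j<J}\ell_j\leq CK\Theta$. The right side of \eqref{eq:dev} is therefore at most
\[
C\sqrt{xK\Theta/n}+CxK\Theta/n.
\]
When $s\leq d+1$, the assumption on $n$ makes this at most $\delta/2$.

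When $s>d+1$, Proposition \ref{prop:thin} applied to $\mu_n$ gives
\[
\ell_j\,\mu_n(B_j\setminus B)\leq\sum_{i\leq j}N_i\,\mu_n(B_i\setminus B)\leq C2^{j\kappa}.
\]
The right side of \eqref{eq:dev} is then at most $C\sqrt{x\Theta/n}+CxK\Theta/n$. The assumption on $n$, with $a=2$, again makes this at most $\delta/2$.

In both cases $\mu(B^{h_J})\geq1-\alpha-\delta/2$. If $r=\eta^{1/s}$, we conclude by \eqref{eq:cost}. Otherwise $r\leq\Delta_K(B^{h_J})$, and Lemma \ref{lem:punct} gives a set of $\mu$-mass at least $1-\alpha-\delta$ and of size at most $\tau(B)$. This proves the theorem.

Only the choice of the removed ball used knowledge of $\mu$. For Remark \ref{rem:sets}, take $x=3$ and $K=\lceil20/\delta\rceil$, and choose uniformly at random among the $K$ balls in the proof of Lemma \ref{lem:punct}. The chosen ball has mass above $\delta/2$ with probability at most $1/10$.
\end{proof}

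\begin{proof}[Proof of Theorem \ref{thm:line}]
Inequality \eqref{eq:easy} still holds. Let $B$ be a smallest set of $\mu_n$ contained in the sample. Put $K=\lceil2/\delta\rceil$ and $r=\Delta_K(B)$. If $r=0$, then $B$ has fewer than $K$ points, and we set $\tilde B=B$.

Suppose $r>0$. For $2\leq j\leq K'$, cover $B$ greedily from the left by closed intervals of length $\Delta_j(B)$. Their left endpoints lie in $B$ and are more than $\Delta_j(B)$ apart, so there are at most $j-1$ intervals. Their union $U_j$ satisfies $\Delta_j(U_j)\leq\Delta_j(B)$, by the pigeonhole principle. Set
\[
\tilde B=B^r\cap\bigcap_{j=2}^{K'}U_j\supset B.
\]
By Lemma \ref{lem:thick}(ii), $\tau(\tilde B)\leq\tau(B)+c_0r^s/2$. Also, $B^r$ has fewer than $K$ components.

In both cases $\tilde B$ is a union of at most $(K')^2$ intervals. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-e^{-x}$ we have $|\mu_n(I)-\mu(I)|\leq C\sqrt{x/n}$ for all intervals $I$. The assumption on $n$ then gives $\mu(\tilde B)\geq1-\alpha-\delta/2$. If $r=0$ the proof is complete. If $r>0$, apply Lemma \ref{lem:punct} to $\tilde B$.
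\end{proof}

\subsection{Construction of the packing}

\begin{proof}[Proof of Proposition \ref{prop:link}]
Put $\rho=m\eps\leq c_1$ and $q=\lceil3\sqrt m\rceil$. In this proof, constants depend on $d,R,\Phi$ but not on $c_1$, which is chosen last. The hypothesis forces $m\geq1/c_1$, so $\rho$ is as small and $m$ as large as we wish.

A \emph{direction} is one of the $2d$ vectors $\pm e_i$. Let $\psi(y)=1-\sqrt{1-y^2}$. For a direction $u$ and a small vector $x$, set
\[
T_u(x)=x\cdot u-\psi\bigl(|x-(x\cdot u)u|\bigr).
\]
This is how far a ball of diameter $1$, displaced by $x$, pushes a neighbor that slides along the axis $u$. Precisely, for small real $a$,
\begin{equation}\label{eq:push}
|(1+a)u-x|\geq1\iff a\geq T_u(x).
\end{equation}
We also have $0\leq x\cdot u-T_u(x)\leq|x|^2$ and $\nabla T_u(x)=u+O(|x|)$.

For $l\in[m^d]$, let $\xi(l)\in2\eps[m]^d$ be $2\eps$ times the vector of digits of $l$ in base $m$. Let $A_u(l)$ be the integer such that
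\begin{equation}\label{eq:A}
-\eps<T_u(\xi(l))+\eps\,(A_u(l)-4m)\leq0.
\end{equation}
Since $|T_u(\xi(l))|\leq3m\eps$, we have $m\leq A_u(l)\leq7m<q^2$.

\medskip\noindent\emph{Step 1: a bounded system of binary constraints.}
We construct a bounded number of variables with values in $[q]$, and a set of allowed values for each pair of variables. Among the variables are \emph{outputs} $i_{r,u}$ and $j_{r,u}$, for each $r\leq R$ and each direction $u$. Values of the outputs will extend to a solution of the system if and only if
\begin{equation}\label{eq:out}
\text{there is }\bl\in\cH\text{ such that }q\,i_{r,u}+j_{r,u}=A_u(l_r)\text{ for all }r,u.
\end{equation}

By \eqref{eq:push}, after squaring and multiplying by $\eps^{-2}$, condition \eqref{eq:A} is a pair of polynomial inequalities with integer coefficients in $A_u(l)$, $m$, $1/\eps$ and the digits of $l$. So \eqref{eq:out} asserts the existence of boundedly many integers that satisfy a fixed Boolean combination of such inequalities, with parameters $p,m,q,1/\eps$. All these integers have absolute value at most $m^d$. They therefore have boundedly many digits in base $q_0=\lfloor\sqrt q\rfloor$.

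The school algorithms for addition, multiplication and comparison evaluate this Boolean combination by a circuit with boundedly many gates, each a map $[q_0]^2\to[q_0]$. Introduce a variable for each input digit or sign, for the result of each gate, and for the pair of arguments of each gate. Such a pair fits in $[q]$. Impose the following constraints:
\begin{itemize}
\item each pair agrees with each of its two arguments, and with the result of its gate;
\item each output agrees with each of its digits;
\item the digits of the parameters are correct, and the last gate returns ``true''.
\end{itemize}
Every constraint involves at most two variables. By adding unconstrained variables, we make their number independent of $m,\eps,p$.

\medskip\noindent\emph{Step 2: the frame.}
We draw finitely many points, called \emph{joints}, and axis-parallel segments between them, called \emph{links}. Links will meet only at their ends.

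First draw $R$ disjoint trees. The $r$-th has a central joint $z_r\in\mathbb{Z}^d$, the \emph{cage}, and one arm in each direction $u$. This arm has a joint at $z_r+3u$, the \emph{converter}, linked to the cage. It has a joint at $z_r+6u$, the \emph{amplifier}, linked to the converter. Choose a direction $v\perp u$. Link the converter to a leaf at $z_r+3u-v$, and the amplifier to a leaf at $z_r+6u-v$:
\[
\begin{array}{ccccc}
\text{cage}&\longleftarrow&\text{converter}&\longleftarrow&\text{amplifier}\\
&&\uparrow&&\uparrow\\
&&\text{leaf of }j_{r,u}&&\text{leaf of }i_{r,u}
\end{array}
\]

Next draw, for each variable, a closed oriented axis-parallel polygon with rational vertices, called its \emph{track}. We require the following.
\begin{itemize}
\item Tracks meet each other or themselves only where two straight strands cross at a right angle. Any two tracks cross at least once.
\item Tracks avoid the trees, except that the track of an output has a corner at the leaf of that output. It arrives there travelling in the direction $v$.
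\end{itemize}
This is possible because the complement of the trees is connected when $d\geq2$. Indeed, draw the tracks one at a time. Prescribe the corner at the leaf, if there is one, and a short segment across each earlier track. Then join these pieces by paths in general position.

Corners and crossings are joints, and the segments between them are links. Dilate the drawing so that all joints lie in $2\mathbb{Z}^d$, and let $Z$ be the set of its integer points. Two points of $Z$ at distance $1$ are consecutive on a link. To see this, note that if they differ in coordinate $i$, then one of them has an odd $i$-th coordinate, so it is interior to a link parallel to $e_i$. All other pairs of points of $Z$ are at distance at least $\sqrt2$.

\medskip\noindent\emph{Step 3: displacements of the joints.}
We give each joint $z$ a finite set $P_z$ of vectors of norm $O(\rho)$. A \emph{state} is a choice of $x_z\in P_z$ for every joint. The \emph{stress} of a link that goes from $z$ to $z'$ in the direction $u$ is
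\[
T_u(x_z)+T_{-u}(x_{z'}).
\]
It does not depend on the orientation of the link.

At a cage, $P_z=\{\xi(l);\ l\in[m^d]\}$, and $\xi(l)$ has label $l$.

For $\omega\in[q]$, put $\zeta(\omega)=\eps(\omega-q)<0$. At a corner where a track turns from direction $u$ to direction $u'$, the displacements are $\zeta(\omega)(u+u')$, $\omega\in[q]$. At a crossing of strands with directions $u$ and $u'$, they are $\zeta(\omega)u+\zeta(\omega')u'$, where $(\omega,\omega')$ runs over the values allowed for the two variables. At a self-crossing all pairs are allowed. A state thus gives a value to each strand at each of its joints. These displacements have squared norm $O(q^2\eps^2)=O(\rho\eps)$. Hence a link of a track with initial value $\omega$ and final value $\omega'$ satisfies
\begin{equation}\label{eq:track}
\eps(\omega-\omega')-C\rho\eps\leq\text{stress}\leq\eps(\omega-\omega').
\end{equation}

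Now consider an arm with directions $u,v$, and write $x=-x_1u+x_2v$. The map
\[
(x_1,x_2)\mapsto\bigl(T_{-u}(x),-T_{-v}(x)\bigr)=\bigl(x_1-\psi(x_2),\ x_2+\psi(x_1)\bigr)
\]
has the identity as its differential at $0$. Let $x=\pi(a,b)$ be its smooth local inverse, and put
\[
g(a,b)=-T_u(\pi(a,b))=a+2\psi(x_2).
\]
For $a,b=O(\rho)$ we have $\nabla g=(1,0)+O(\rho)$. If moreover $b\leq0$, then $x_2\leq0$, so $\partial_bg=2\psi'(x_2)\,\partial_bx_2\leq0$.

The converter has one displacement for each value $A=qi+j$, with $i,j\in[q]$, namely $\pi(\eps(A-4m),\zeta(j))$. Put $G(A)=g(\eps(A-4m),\zeta(j))$. When $A$ increases by one, the first argument increases by $\eps$. The second either increases by $\eps$ or decreases, and it stays negative. The two properties of $g$ give
\begin{equation}\label{eq:G}
G(A+1)-G(A)\geq\tfrac34\eps.
\end{equation}
The amplifier has one displacement for each value $i'\in[q]$, namely $\pi(G(qi'),\zeta(i'))$.

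Suppose that the cage has label $l$, the converter has value $A=qi+j$, and the amplifier has value $i'$. The stresses of the cage--converter and converter--amplifier links are respectively
\begin{equation}\label{eq:arm}
T_u(\xi(l))+\eps(A-4m)\qquad\text{and}\qquad G(qi')-G(A).
\end{equation}
The two links coming from the leaves satisfy \eqref{eq:track}. There $\omega$ is the value at the leaf, while $\omega'=j$ for the converter and $\omega'=i'$ for the amplifier.

\medskip\noindent\emph{Step 4: states of small stress.}
Let $\bl\in\cH$. Give the tracks the constant values of a solution whose outputs correspond to $\bl$ as in \eqref{eq:out}. Give the cages the labels $l_r$, the converters the values $A_u(l_r)$, and the amplifiers the values $i_{r,u}$. By \eqref{eq:A}, \eqref{eq:track}, \eqref{eq:G} and \eqref{eq:arm}, all stresses are at most $0$.

Conversely, consider a state in which all stresses are at most $\eps/2$. By \eqref{eq:track}, values do not decrease along a track. Tracks are closed, so each has a constant value. Any two tracks cross, so these values solve the system of Step 1. Let $\bl\in\cH$ be given by \eqref{eq:out}.

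On the arm $(r,u)$, the links from the leaves give $i'\geq i_{r,u}$ and $j\geq j_{r,u}$. By \eqref{eq:G} and \eqref{eq:arm} we have $A\geq qi'$, so that $i\geq i'$. Therefore $A\geq A_u(l_r)$. Let $l$ be the label of the $r$-th cage. From \eqref{eq:A} and \eqref{eq:arm},
\[
T_u(\xi(l))-T_u(\xi(l_r))\leq\tfrac32\eps\qquad\text{for every direction }u.
\]
Choose $u$ such that $(\xi(l)-\xi(l_r))\cdot u=\|\xi(l)-\xi(l_r)\|_\infty$. The estimate of $\nabla T_u$ gives
\[
(1-C\rho)\,\|\xi(l)-\xi(l_r)\|_\infty\leq\tfrac32\eps.
\]
Both vectors lie in $2\eps\mathbb{Z}^d$, so $l=l_r$. The labels of the state thus form an element of $\cH$.

\medskip\noindent\emph{Step 5: the sets $S_z$.}
For a joint $z$, put $S_z=z+P_z$. Orient every link. If $y\in Z$ is interior to a link that leaves $z$ in the direction $u$, put
\[
S_y=\{y+T_u(x)u;\ x\in P_z\}.
\]
Every set lies within $C_1\rho$ of its center, and we take $c_1\leq1/(10C_1)$. Sets whose centers are not consecutive on a link are then more than $1$ apart.

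For (i), take the state of Step 4 with nonpositive stresses. Displace all interior points of each link by $T_u(x_z)u$. By \eqref{eq:push}, consecutive points are at distance at least $1$.

For (ii), the sets $S_z$ have diameter at most $1/5$, so each contains exactly one of the points. This defines a state. Let $a_1u,\dots,a_fu$ be the displacements of the interior points of a link from $z$ to $z'$. The distance in \eqref{eq:push} has derivative at least $1/2$ in $a$. Hence
\[
a_1\geq T_u(x_z)-2c_1\eps,\qquad a_{i+1}\geq a_i-c_1\eps,\qquad -a_f\geq T_{-u}(x_{z'})-2c_1\eps.
\]
Adding these inequalities bounds the stress by $(f+3)c_1\eps$. The frame does not depend on $c_1$, so we can choose $c_1$ to make this at most $\eps/2$ on every link. Step 4 then applies.
\end{proof}

\subsection{Construction of the measures}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
For constants $c_2,C_2$ to be chosen in Step 2, put
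\[
1/\eps=\lfloor1/(C_2\eta)\rfloor,\qquad m=\lfloor c_2\,\eps^{1/s-1}\rfloor.
\]
Let $p$ be the largest prime with $4p^4<m^d$. By Bertrand's postulate, $p^4\asymp m^d\asymp\eta^{-\kappa}$. Since $s>2$, we have $m\geq\eps^{-1/2}$ for small $\eta$. Also $m\eps\to0$ as $\eta\to0$. So Proposition \ref{prop:link} is available.

\medskip\noindent\emph{Step 1: the relation.}
Give a vertex of $\cG_p$ with matrix $g$ the label $1+\bar g$, where $\bar g\in[p^4]$ has the entries of $g$ as its digits in base $p$. Give the edge $(g,i)$ the label $1+\bar g+ip^4$. Take $R=6$, and index the six labelled sets by $\{\text{left},\text{right},\text{edge}\}\times\mathbb{F}_2$.

For $f\in V\cup\cE$ and $b\in\mathbb{F}_2$, let $\pt{f,b}$ be the point that has the label of $f$ in the set indexed by the type of $f$ and by $b$. Call these points \emph{marked}. Points of label $0$ are not marked. Call the following sets \emph{forbidden}:
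\[
\{\pt{v,0},\pt{v,1}\}\quad(v\in V),\qquad
\{\pt{v,b},\pt{v',b'},\pt{vv',b+b'+1}\}\quad(vv'\in\cE,\ b,b'\in\mathbb{F}_2).
\]
A forbidden set has at most one point in each labelled set. It defines a $6$-tuple of labels, with $0$ in the unused places. Let $\cH$ be the set of these $9|V|$ tuples.

Extraction of digits, invertibility modulo $p$, and congruences $g'\equiv\gamma_ig$ are expressed by polynomial equations and inequalities, with the digits, quotients and remainders as auxiliary variables. So $\cH$ has the form \eqref{eq:H}, with a formula independent of $p$. Apply Proposition \ref{prop:link}, and put $S=\bigcup_zS_z$ and $k=|Z|$. The marked points of $X_\bl$ form the forbidden set that corresponds to $\bl$. Call a subset of $S$ \emph{free} if it contains no forbidden set.

\medskip\noindent\emph{Step 2: a gap in size.}
Let $D=\lceil4/(1-\alpha)\rceil$. Call the points $(i/D)e_1$, $1\leq i\leq D$, \emph{decoys}. Shrink $S$ by a constant factor $\sigma$ and translate it into $[0,C\sigma]^d$, keeping the same notation. Then $\Delta_j(S)\leq C\sigma j^{-1/d}$ for $j\geq2$. We can thus fix $\sigma$ so small that $S$ is at distance at least $1/(2D)$ from the decoys, and
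\begin{equation}\label{eq:decoy}
\tau(S)<\bigl(1+(2D)^{-s}\bigr)/s.
\end{equation}

For $B\subset S$, split the sum in \eqref{eq:Delta} into the terms $j=k$, $j>k$ and $j<k$.

If $B$ contains some $X_\bl$, then $\Delta_k(B)\geq\sigma$. If $B$ is free, then $\Delta_k(B)\leq\sigma(1-c_1\eps)$. The corresponding values of $\Delta_k^s/s$ differ by at least $\sigma^sc_1\eps/s$.

The set $S$ consists of $k$ clusters of diameter at most $Cm\eps$. Therefore
\[
\frac1s\sum_{j>k}\Delta_j(B)^s\leq\int_0^{Cm\eps}\M(S,t)\,t^{s-1}dt\leq C(m\eps)^s\leq Cc_2^s\eps,
\]
with $C$ independent of $c_2$ and $C_2$. Choose $c_2$ so that this is at most $\sigma^sc_1\eps/(2s)$. Choose $C_2=6s/(\sigma^sc_1)$, so that $\sigma^sc_1\eps/(2s)\geq3\eta$.

We do not compute the terms $j<k$. Instead, take a free set that maximizes $\sum_{j<k}\Delta_j^s$. For each $j<k$, select at most $j$ of its points that realize its value of $\Delta_j$. Let $W$ be the set of selected points. It is free and nonempty, $|W|\leq k^2$, and it attains the same maximum.

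Let $\tau_*$ be the largest size of a free set. The three estimates together show that, for $B\subset S$ and $\bl\in\cH$,
\begin{equation}\label{eq:gap}
W\cup X_\bl\subset B\quad\Longrightarrow\quad\tau(B)\geq\tau_*+3\eta.
\end{equation}

\medskip\noindent\emph{Step 3: the masses.}
Delete from $\cG_p$ every vertex that has a marked point in $W$, and both ends of every edge that has a marked point in $W$. Let $(V',\cE')$ be the induced subgraph on the remaining vertices, and let $Y$ be the set of marked points of its vertices and edges. Then $Y\cap W=\emptyset$. At most $2k^2$ vertices were deleted, so $N\geq2|V|-8k^2$. For small $\eta$, this gives $|V|\leq0.55N$.

Put $w=w_0/N$, $\beta=30\delta/w_0$ and $\Lambda=8w|V'|+(1-\beta)wN$. Define $\mu_\theta$ as the sum of the following masses:
\begin{itemize}
\item[(a)] $(1+\beta)w$ at $\pt{e,\theta_e}$ and $(1-\beta)w$ at $\pt{e,\theta_e+1}$, for $e\in\cE'$;
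\item[(b)] $8w$ at each of $\pt{v,0}$ and $\pt{v,1}$, for $v\in V'$;
\item[(c)] for each $\bl\in\cH$, $8w$ at every unmarked point of $X_\bl$;
\item[(d)] $\alpha-\delta-\Lambda$, shared equally among the decoys;
\item[(e)] the rest of the unit mass, shared equally among the points of $W$.
\end{itemize}
The total of (a)--(c) is at most $(18+72k)w_0$, and $\Lambda\leq9w_0$. Fix $w_0$ small, and then take $\delta$ small. Then $\beta\leq1$, all masses are nonnegative, and each point of $W$ has mass at least
\[
\frac{1-\alpha}{2k^2}>\Lambda+2\delta.
\]

\medskip\noindent\emph{Step 4: proof of \textup{(i)}.}
Let $\theta_{vv'}=y_v+y_{v'}$. Let $B$ consist of $W$, the unmarked points of $S$, the points $\pt{v,y_v}$ for $v\in V'$, and the points $\pt{e,\theta_e}$ for $e\in\cE'$. Its complement has mass $\Lambda+(\alpha-\delta-\Lambda)=\alpha-\delta$. So it suffices to check that $B$ is free.

A forbidden pair in $B$ would belong to a deleted vertex, and would lie in $W$. A forbidden triple in $B$ cannot belong to an edge of $\cE'$, since $\theta$ is the cut defined by $y$. If it belongs to another edge, then its edge point lies in $W$. Both ends of that edge were then deleted, so the whole triple lies in $W$. As $W$ is free, so is $B$.

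\medskip\noindent\emph{Step 5: proof of \textup{(ii)}.}
Let $B$ be a smallest set of $\mu_\theta$ at level $\alpha+\delta$, contained in the support. The set $S$ has enough mass to compete, so $\tau(B)\leq\tau(S)$. A decoy has mass at most $1/D<1-\alpha-\delta$. If $B$ contained one, it would therefore contain a second point at distance at least $1/(2D)$, contradicting \eqref{eq:decoy}. Hence
\[
B\subset S,\qquad\mu_\theta(S\setminus B)\leq\Lambda+2\delta.
\]
In particular $W\subset B$. By \eqref{eq:gap}, it remains to show that $B$ contains some $X_\bl$. Suppose that it does not.

For each forbidden set contained in $B\cap Y$, the set $B$ misses an unmarked point of the corresponding $X_\bl$. It thus loses a contribution $8w$ in (c), and these contributions add up over distinct $\bl$. Every point of $Y$ has mass at most $8w$. By removing from $B\cap Y$ one point of each such forbidden set, we obtain a free set $Y_0\subset Y$ with
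\[
\mu_\theta(Y\setminus Y_0)\leq\mu_\theta(S\setminus B)\leq\Lambda+2\delta.
\]

If a vertex $v\in V'$ has no point in $Y_0$, add $\pt{v,0}$ and remove the points of the edges at $v$. The set stays free. It gains mass $8w$ and loses at most $4\cdot2w$. We may therefore assume that $Y_0$ has exactly one point $\pt{v,y_v}$ for each $v\in V'$.

Being free, $Y_0$ then omits $\pt{vv',y_v+y_{v'}+1}$ for every edge $vv'\in\cE'$. This point has mass $(1+\beta)w$ for at least $N/20$ edges, and $(1-\beta)w$ for the others. Hence
\[
\mu_\theta(Y\setminus Y_0)\geq\Lambda+2\beta w\,\frac N{20}=\Lambda+3\delta,
\]
which is a contradiction.
\end{proof}

\subsection{The lower bound}

Call a set of edges \emph{even} if every vertex belongs to an even number of them.

\begin{lem}\label{lem:even}
If $0\leq\lambda\leq4^{-6}$, then $\sum_F\lambda^{|F|}\leq e^{3/p}$, where $F$ runs over the even sets of edges of $\cG_p$.
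\end{lem}

\begin{proof}
We recall the girth argument of \cite{Mar}. By Sanov's theorem \cite{San}, the matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $SL_2(\mathbb{Z})$. A cycle of length $j$ gives a reduced word of length $j$ that is congruent to the identity modulo $p$. Over $\mathbb{Z}$ this word is not the identity, and its entries are at most $3^j$ in absolute value. Thus $p\leq3^j+1\leq4^j$.

So there is no cycle of length $j<\log_4p$. For other $j$, there are at most $2p^44^j\leq2\cdot4^{5j}$ cycles of length $j$. Every even set is an edge-disjoint union of cycles. Therefore
\[
\sum_F\lambda^{|F|}\leq\prod_{\Gamma\text{ cycle}}\bigl(1+\lambda^{|\Gamma|}\bigr)\leq\exp\Bigl(2\sum_{j\geq\log_4p}4^{-j}\Bigr)\leq e^{3/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
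Take the measures of Proposition \ref{prop:hard}, with $w=w_0/N$ and $\beta=30\delta/w_0$. Let $n=\lfloor c_3N\delta^{-2}\rfloor$ for a small constant $c_3$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $\delta$.

Draw from $\mu_\theta$ a Poisson number of observations, with mean $2n$. The counts at the atoms are independent and form a sufficient statistic. Only the pairs of counts at $\pt{e,0},\pt{e,1}$ depend on $\theta$. The pair of the edge $e$ has a law $Q_{\theta_e}$, where $Q_0$ and $Q_1$ are the products, in opposite orders, of the Poisson laws with means $2nw(1\pm\beta)$.

Put $Q=(Q_0+Q_1)/2$ and write $dQ_b/dQ=1+(-1)^b\varphi$. Then $\int\varphi\,dQ=0$. Poisson laws with means $a$ and $a'$ have Hellinger affinity $\exp(-(\sqrt a-\sqrt{a'})^2/2)$. Hence
\[
\lambda:=\int\varphi^2dQ=\sum\frac{(Q_0-Q_1)^2}{2(Q_0+Q_1)}\leq\sum\bigl(\sqrt{Q_0}-\sqrt{Q_1}\bigr)^2\leq4nw\bigl(\sqrt{1+\beta}-\sqrt{1-\beta}\bigr)^2\leq8nw\beta^2.
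\]
Choose $c_3$ so that $\lambda\leq4^{-6}$.

Let $P_0$ be the law of the data when $\theta$ is uniform on $\mathbb{F}_2^{\cE'}$. Under $P_0$, the pairs of counts are independent with law $Q$. Let $P_1$ be the law of the data when $\theta$ is the cut defined by a uniform $y\in\mathbb{F}_2^{V'}$. For two independent such cuts $\theta$ and $\theta'$,
\[
1+\chi^2(P_1\|P_0)=\mathbb{E}\prod_{e\in\cE'}\bigl(1+(-1)^{\theta_e+\theta'_e}\lambda\bigr)=\sum_{F\subset\cE'\text{ even}}\lambda^{|F|}\leq e^{3/p},
\]
by Lemma \ref{lem:even}. The total variation distance between $P_0$ and $P_1$ is therefore $o(1)$.

By Hoeffding's inequality, a uniform $\theta$ fails the hypothesis of Proposition \ref{prop:hard}(ii) with probability at most
\[
2^{0.55N}e^{-2(0.45)^2N}=o(1).
\]
Suppose that $n^*(\delta,\eta)\leq n$. The Poisson sample has at least $n$ points with probability $1-o(1)$, so we can apply an accurate estimator $\hat\tau$ to its first points. By Proposition \ref{prop:hard}, the event $\{\hat\tau\leq\tau_*+\eta\}$ has probability at least $2/3-o(1)$ under $P_1$, and at most $1/3+o(1)$ under $P_0$. This is impossible for small $\eta$. Since $N\asymp\eta^{-\kappa}$, the first assertion follows.

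For the second assertion, modify each observation independently. With probability $1-h$, replace it by a point drawn from a smooth density supported in $E$ within distance $h$ of it. With probability $h$, replace it by a uniform point of $E$. This turns $\mu_\theta$ into a measure $\tilde\mu_\theta$ with a positive smooth density. For every closed $B$,
\[
\tilde\mu_\theta(B^h)\geq\mu_\theta(B)-h,\qquad\mu_\theta(B^h)\geq\tilde\mu_\theta(B)-h.
\]
By Lemma \ref{lem:thick}(i), if $h$ is small enough, a number that is $(\delta/2,\eta/2)$-accurate for $\tilde\mu_\theta$ is $(\delta,\eta)$-accurate for $\mu_\theta$. The lower bound follows, with another constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Note that $1/(2+\kappa)=s/((d+2)s-d)$. Theorem \ref{thm:upper} gives
\[
\mathbb{P}(\err(\tau_n^\alpha,\mu)>u)\leq C\exp(-cnu^{2+\kappa}),\qquad0<u<\min(\alpha,1-\alpha).
\]
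Since $\err(\tau_n^\alpha,\mu)\leq1$, integration gives the upper bound.

Now let $u=c\,n^{-1/(2+\kappa)}$ with $c$ small. Theorem \ref{thm:lower} gives $n<n^*(u,u)$. So for every estimator there is a measure under which the error is at least $u$ with probability at least $1/3$.
\end{proof}

\section{Conclusion}

For packing sizes on $[0,1]^d$ with $d\geq2$ and $s>d+1$, the consistency theorem of \cite{LG} holds uniformly in $\mu$, in the L\'evy sense, at the rate $n^{-s/((d+2)s-d)}$. No estimator improves on the empirical one by more than a constant factor.

For $d\geq2$ and $d<s\leq d+1$, we have found the optimal dependence on the size tolerance when the mass tolerance is fixed and small. We have not found the optimal dependence on the mass tolerance in that range, nor on the line. Finally, our least favourable measures are highly concentrated, so the rate under a uniform bound on the density remains open.

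\begin{thebibliography}{99}

\bibitem{ADPR} N. Alon, S. Dar, M. Parnas and D. Ron. Testing of clustering. \emph{SIAM J. Discrete Math.} 16 (2003), 393--417.

\bibitem{BW} X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. arXiv:2012.03923, 2020.

\bibitem{BOT} A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. \emph{Proc. FOCS}, 2002.

\bibitem{Dud} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{EM} J. H. J. Einmahl and D. M. Mason. Generalized quantile processes. \emph{Ann. Statist.} 20 (1992), 1062--1078.

\bibitem{FH} R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. arXiv:2410.18915, 2024.

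\bibitem{LG} T. Le Gouic. Mass localization. arXiv:1506.04136, 2015.

\bibitem{Mar} G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. \emph{Combinatorica} 2 (1982), 71--78.

\bibitem{Marx} D. Marx. Efficient approximation schemes for geometric problems? \emph{Proc. ESA}, 2005.

\bibitem{MS} D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. \emph{Proc. SoCG}, 2014.

\bibitem{Pol} W. Polonik. Minimum volume sets and generalized quantile processes. \emph{Stochastic Process. Appl.} 69 (1997), 1--24.

\bibitem{San} I. N. Sanov. A property of a representation of a free group. \emph{Dokl. Akad. Nauk SSSR} 57 (1947), 657--659.

\bibitem{SN} C. D. Scott and R. D. Nowak. Learning minimum volume sets. \emph{J. Mach. Learn. Res.} 7 (2006), 665--704.

\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proc. STOC}, 2011.

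\end{thebibliography}

\end{document}
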